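\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\title{Time Segmented Beamforming under Strong Interference:\\ The Minimax Cost of a Change Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a changing acoustic scene, an adaptive beamformer must learn both where to place its nulls and when to move them. The cost of this learning is its regret, the output power it accumulates beyond that of a piecewise-constant beamformer chosen in hindsight. Established logarithmic bounds charge each segment of length $n$ an amount of order $\Lm d\ln n$, where $d$ counts the adaptive degrees of freedom and $\Lm$ bounds the output power of an arbitrary admissible weight vector. With strong interferers, $\Lm$ exceeds the power $\sigma^2$ that remains after nulling by orders of magnitude. This paper introduces a strictly causal, distortionless beamformer whose regret per segment is of order $\Lm+\sigma\sqrt{\Lm}\ln n+\sigma^2d\ln n$ on every bounded data sequence, without knowledge of $\sigma$ or of the segmentation. A matching lower bound shows that all three terms are necessary. For long segments, the coefficient of $\ln n$ is $\sigma^2d$ per segment plus, in the strong-interference limit, $2\sigma\sqrt{\Lm}$ per change point. The middle term also shows that a recently stated regret bound for online segmented beamforming cannot hold in its original form.
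\end{abstract}

\section{Introduction}

A beamformer combines the channels of a sensor array so that a target passes unchanged while interference cancels. Capon's method \cite{capon} does so by minimizing output power under a unity gain constraint. Two power scales govern its behavior. A poorly placed weight vector lets the interference through and can produce a large power $\Lm$. A well placed one leaves only the target and the background noise, at a peak level $\sigma^2$. Adaptive processing matters most when these scales are far apart.

When interferers appear and disappear, a natural benchmark divides the record into segments and applies a separate Capon beamformer to each. Mittal, Corey, Cuji, Buck, and Singer \cite{mittal} compute this Batch Segmented Beamformer (BSB) by dynamic programming and propose a greedy Online Segmented Beamformer (OSB). For $T$ snapshots of dimension $p$ and a partition into $K$ segments, their main theorem asserts
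\begin{equation}
L_{Alg}-L_{Batch}\le K\Big(\max(C,\tau_{\min}\Lm)+\frac p2\ln\frac TK+\Gamma\Big),
\label{eq:source}
\end{equation}
where $C$ is a segment penalty, $\tau_{\min}$ is a minimum segment length, and $\Gamma$ is an initialization constant. The attraction of \eqref{eq:source} is that $\Lm$ is paid once per segment and does not multiply the logarithm. The supporting argument, however, bounds a potential that is minimized over change points after the data are seen, and it equates this potential with the realized output power. Section \ref{sec:theory} shows that no strictly causal distortionless beamformer satisfies \eqref{eq:source}, even if the logarithmic term is read in units of $\sigma^2$.

The established guarantees fall into two families. The first mixes restarted second-order filters, as in the switching predictors of Kozat and Singer \cite{kozat} and the tracking algorithms for exp-concave losses of \cite{hazan,gyorgy}, which continue to serve as the basis of recent work \cite{assos}. For a strictly causal beamformer, this approach gives regret of order $\Lm d\ln T$ per segment, with $d=p-1$. Small-loss refinements for a single segment \cite{orabona} shrink the argument of the logarithm and retain the large factor in front of it. The second family consists of least mean squares (LMS) filters \cite{clw,hassibi,herbster}. With a tuned step size, their regret is of order $K\Lm+\sigma\sqrt{KT\Lm}$, which separates the two power scales but grows as $\sqrt T$. A bound with the shape of \eqref{eq:source} is known in a simpler, stochastic problem. Gafni, Iyengar, and Zeevi \cite{gafni} track a piecewise-constant mean in independent noise of known level $\sigma$, and they pay the squared range of the means plus $O(\sigma^2\ln T)$ per segment.

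This work determines how far the two scales can be separated for arbitrary array data. It introduces the Gated Segmented Beamformer (GSB), whose regret is at most
\begin{equation}
K\Big[(1+3\epsilon)\,\sigma^2d\ln\Big(1+\frac{T}{Kd}\Big)+(2+24\epsilon)\,\sigma\sqrt{\Lm}\,\ln\Big(1+\frac TK\Big)+\frac{11\Lm}{\epsilon^2}\Big]
\label{eq:headline}
\end{equation}
for a chosen accuracy $\epsilon\in(0,1/8]$. The guarantee concerns the realized output power and holds for all partitions and all $\sigma$ at once. Its full form, Theorem 1, allows a different residual level in each segment, tolerates outliers, and replaces $d$ by the rank of the data. As an example, take $d=15$ and a gap of 40 dB between $\Lm$ and $\sigma^2$. The limiting coefficient $\sigma^2d+2\sigma\sqrt{\Lm}$ is then about 700 times smaller than $\Lm d$. Theorem 2 proves that each term in \eqref{eq:headline} is necessary and that the leading constants $1$ and $2$ cannot be lowered.

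The algorithm draws on several known devices. Its bank of restarted recursive least squares (RLS) filters uses age-dependent transition weights \cite{willems,shamir,kozat}. The mixture weights follow the multiplicative rule of \cite{prod}, and the filters minimize quadratic surrogates centered at the common output, as in MetaGrad \cite{metagrad}. The log-determinant analysis of a single filter is classical \cite{vovk,azoury}, as is gating an LMS update on the output magnitude \cite{gollamudi}. The new element is a fusion step that forces the RLS bank and one LMS filter to agree before each snapshot, so that either can afterwards be made responsible for that snapshot. Fusion is a Bregman-type projection in the spirit of \cite{herbster}. A different coupling of Euclidean and second-order regularizers, aimed at static regret, appears in \cite{yang}. The lower bound separates the cost of parameters from the cost of change points, following Merhav's treatment of source coding \cite{merhav}.

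\section{Signal Model}

The model follows \cite{mittal}. At time $t$, the array delivers a snapshot $\bx[t]\in\mathbb R^p$, $p\ge2$, which stacks the recent samples of all sensors. The beamformer output is $z[t]=\bw[t]^\top\bx[t]$. A known steering vector $\bnu$, scaled so that $\|\bnu\|=1$, describes the target. A weight vector is \emph{distortionless} if $\bw^\top\bnu=1$, which leaves $d=p-1$ degrees of freedom.

The snapshots form an arbitrary sequence with $\|\bx[t]\|\le X$ for a known full-scale level $X$. A beamformer is \emph{strictly causal} if $\bw[t]$ depends only on $\bx[1],\dots,\bx[t-1]$ and possibly on independent randomization. The OSB has this property. The restriction matters because a weight vector chosen after seeing $\bx[t]$ can generally cancel the whole snapshot, target included. It also excludes clipping the output, a common device in sequential prediction.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\ba\|_{\bA}^2=\ba^\top\bA\ba$.

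\section{Capon Beamformer}

\subsection{Segmented Beamformer with a White Noise Gain Constraint}

Robust Capon beamformers limit the norm of the weight vector \cite{cox}. For a known $W\ge1$, let
\begin{equation}
\mathcal W=\{\bw:\ \bw^\top\bnu=1,\ \|\bw\|\le W\},\qquad \Lm=W^2X^2 .
\end{equation}
For a partition $\mathcal P$ of $\{1,\dots,T\}$ into consecutive intervals $I_1,\dots,I_K$, the penalized batch cost is
\begin{equation}
L_{Batch}(\mathcal P)=\sum_{k=1}^K\Big(C+\min_{\bw\in\mathcal W}\sum_{t\in I_k}(\bw^\top\bx[t])^2\Big).
\label{eq:batch}
\end{equation}
The analysis in \cite{mittal} places no norm limit on the batch weights. Section \ref{sec:consequences} shows that some limit is needed, since the worst-case regret is otherwise linear in $T$.

\subsection{Generalized Sidelobe Canceler}

The sidelobe canceler \cite{griffiths} removes the linear constraint. Let the columns of $\bB\in\mathbb R^{p\times d}$ form an orthonormal basis of $\bnu^\perp$. The elements of $\mathcal W$ are the vectors
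\begin{equation}
\bw=\bnu+W\bB\ba,\qquad \ba\in\mathcal A=\{\ba\in\mathbb R^d:\ \|\ba\|^2\le1-W^{-2}\}.
\end{equation}
With $y[t]=\bnu^\top\bx[t]/(WX)$ and $\bu[t]=\bB^\top\bx[t]/X$, the output of $\bw$ equals $WX(y[t]+\ba^\top\bu[t])$. Consequently,
\begin{equation}
\|\ba\|\le1,\qquad\|\bu[t]\|\le1,\qquad|y[t]+\ba^\top\bu[t]|\le1\qquad\text{for all }\ba\in\mathcal A.
\label{eq:norm}
\end{equation}
Section \ref{sec:gsb} and the proof of Theorem 1 measure all amplitudes in units of $WX$.

\section{Gated Segmented Beamforming}
\label{sec:gsb}

\subsection{Filter Bank and Anchor}

A mixture of restarted filters pays for a change point in proportion to its temperature, the inverse of its learning rate. In the usual analysis, the temperature must be large enough to handle the largest possible output, which is how $\Lm$ comes to multiply $\ln T$. The GSB sends large outputs to an LMS filter, which absorbs them at a total cost of order $\Lm$ per segment. The mixture sees only small outputs and can run at a much lower temperature.

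The GSB consists of several \emph{branches}. A branch with gate $\tau\in(0,1]$ uses the constants
\begin{equation}
\lambda=\frac{2}{\epsilon^2},\qquad\beta=1-\epsilon,\qquad\Theta=\frac{2\tau}{1-2\epsilon}.
\end{equation}
At time $t$, it holds one RLS filter for each start time $j\le t$. Filter $j$ has a center $\bmu_j\in\mathbb R^d$, a loaded covariance $\bA_j\succeq\lambda\bI$, and a mixture weight $\omega_j>0$, with $\sum_j\omega_j=1$. The branch also holds one LMS state $\bc\in\mathcal A$, called the \emph{anchor}.

\subsection{Fusion}

Before each snapshot, the bank and the anchor are moved to a common weight vector. For a multiplier $\bmm\in\mathbb R^d$, define
\begin{equation}
V_j(\bmm)=\min_{\ba\in\mathcal A}\big\{\|\ba-\bmu_j\|_{\bA_j}^2+\bmm^\top\ba\big\},
\label{eq:V}
\end{equation}
and let $\bmu_j(\bmm)$ be the unique minimizer. Set
\begin{gather}
Z(\bmm)=\sum_j\omega_je^{-V_j(\bmm)/\Theta},\qquad\omega_j(\bmm)=\frac{\omega_je^{-V_j(\bmm)/\Theta}}{Z(\bmm)},\\
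H(\bmm)=-\Theta\ln Z(\bmm)-\bmm^\top\bc-\frac{\|\bmm\|^2}{4\lambda}.
\end{gather}
Each $V_j$ is concave, with gradient $\bmu_j(\bmm)$. Hence $-\Theta\ln Z$ is concave, $H$ is $1/(2\lambda)$-strongly concave, and
\begin{equation}
\nabla H(\bmm)=\sum_j\omega_j(\bmm)\bmu_j(\bmm)-\bc-\frac{\bmm}{2\lambda}.
\label{eq:gradH}
\end{equation}
Fusion finds a multiplier with $\|\nabla H(\bmm)\|\le1/(4\lambda T)$. It then replaces each pair $(\omega_j,\bmu_j)$ by $(\omega_j(\bmm),\bmu_j(\bmm))$ and moves the anchor to the new mixture mean.

Gradient ascent supplies such a multiplier. Each $\bmu_j(\bmm)$ is $1/(2\lambda)$-Lipschitz. Differentiating the weights in \eqref{eq:gradH} contributes $-1/\Theta$ times the covariance of points in the unit ball. Thus $\nabla H$ is Lipschitz with constant $1/\lambda+1/\Theta$. Since $\|\nabla H(\mathbf 0)\|\le2$, it suffices to take $\lceil(2+2\lambda/\Theta)\ln(8\lambda T)\rceil$ steps of size $(1/\lambda+1/\Theta)^{-1}$ from the origin.

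\subsection{Gated Update}

Once the snapshot arrives, the output magnitude decides which part of the branch adapts. Every filter then passes a fraction of its weight to a newly started one. Algorithm \ref{alg:branch} gives the procedure, with $\Pi_{\mathcal A}$ denoting Euclidean projection onto $\mathcal A$.

\begin{algorithm}[ht!]
\caption{One Branch of the Gated Segmented Beamformer}\label{alg:branch}
\begin{algorithmic}[1]
\Require $(y[t],\bu[t])$ (Snapshots), $\tau$ (Gate), $\epsilon$ (Accuracy), $T$ (Horizon)
\Ensure $\ba_\tau[t]\in\mathcal A$ (Adaptive weights)
\State \textbf{Initialize:} $\bc\gets\mathbf 0$, \ $(\omega_1,\bmu_1,\bA_1)\gets(1,\mathbf 0,\lambda\bI)$
\For{$t=1$ \textbf{to} $T$}
  \State Find $\bmm$ with $\|\nabla H(\bmm)\|\le1/(4\lambda T)$ \Comment{Fusion}
  \State $(\omega_j,\bmu_j)\gets(\omega_j(\bmm),\bmu_j(\bmm))$ for all $j\le t$
  \State $\bc\gets\sum_j\omega_j\bmu_j$, \ $\ba_\tau[t]\gets\bc$
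  \State Receive $y[t]$ and $\bu=\bu[t]$; set $z\gets y[t]+\bc^\top\bu$
  \If{$|z|>\tau$} \Comment{Large output: update the anchor}
    \State $\bc\gets\Pi_{\mathcal A}(\bc-z\bu/\lambda)$
  \Else \Comment{Small output: update the bank}
    \For{$j=1$ \textbf{to} $t$}
      \State $\Delta_j\gets(\bc-\bmu_j)^\top\bu$
      \State $\omega_j\gets\omega_j(1+2z\Delta_j/\Theta)$
      \State $\bA_j\gets\bA_j+\beta\bu\bu^\top$
      \State $\bmu_j\gets\bmu_j-(z-\beta\Delta_j)\bA_j^{-1}\bu$
    \EndFor
  \EndIf
  \State $s_j\gets\big((t-j+1)/(t-j+2)\big)^\epsilon$ for all $j\le t$ \Comment{Transition}
  \State $(\omega_{t+1},\bmu_{t+1},\bA_{t+1})\gets\big(\sum_{j\le t}(1-s_j)\omega_j,\ \mathbf 0,\ \lambda\bI\big)$
  \State $\omega_j\gets s_j\omega_j$ for all $j\le t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Blending over Gates}

The best gate lies just above the unknown residual level. The GSB therefore runs branches with gates $\tau_i=(1-\epsilon)^i$ for $i=0,\dots,N$, where $N$ is the smallest index with $\tau_N\le1/\ln(T+1)$. It blends them by ordinary exponential weighting \cite{cbl}. If $z_i[t]$ is the normalized output of branch $i$, then
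\begin{equation}
q_i[t]\propto\frac1{\tau_i}\exp\Big(-\frac12\sum_{t'<t}z_i[t']^2\Big),\qquad\bw[t]=\bnu+W\bB\sum_{i=0}^Nq_i[t]\,\ba_{\tau_i}[t],
\label{eq:blend}
\end{equation}
with $\sum_iq_i[t]=1$. The vector $\bw[t]$ is strictly causal and lies in $\mathcal W$. There are $O(\epsilon^{-1}\ln\ln T)$ branches. Each fusion takes $O(\epsilon^{-2}\ln T\ln(T/\epsilon))$ ascent steps, and each step solves the norm-constrained quadratic problem \eqref{eq:V} once per filter.

\section{Theoretical Analysis}
\label{sec:theory}

This section first bounds the regret of the GSB on every individual sequence. It then constructs scenes on which no strictly causal beamformer does essentially better.

\subsection{Problem Setup}

\subsubsection{The Oracle and the Regret}
An \emph{Oracle} consists of a partition $I_1,\dots,I_K$, with lengths $n_1,\dots,n_K$, and weights $\bw_1,\dots,\bw_K\in\mathcal W$. Its output is $e[t]=\bw_k^\top\bx[t]$ for $t\in I_k$. With $L_{Alg}=\sum_tz[t]^2$, the regret is
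\begin{equation}
\Reg=L_{Alg}-\sum_{t=1}^Te[t]^2 .
\end{equation}
If the $\bw_k$ attain the minima in \eqref{eq:batch}, then $L_{Alg}-L_{Batch}(\mathcal P)=\Reg-KC$. An upper bound on $\Reg$ therefore applies to every penalty $C\ge0$.

\subsubsection{Residual Levels}
Given levels $\sigma_1,\dots,\sigma_K\ge0$, write $\sigma=\max_k\sigma_k$ and define the outlier energy
\begin{equation}
E_{out}=\sum_{k=1}^K\ \sum_{t\in I_k:\ |e[t]|>\sigma_k}e[t]^2 .
\end{equation}
The levels enter only the analysis. Taking $\sigma_k=\max_{t\in I_k}|e[t]|$ gives $E_{out}=0$.

\subsubsection{Complexity of a Partition}
Let
\begin{equation}
\Lambda_k=\ln\det\Big(\bI+\sum_{t\in I_k}\bu[t]\bu[t]^\top\Big),\qquad J=\sum_{k=1}^{K-1}\ln(n_k+1),\qquad S=\sum_{k=1}^{K}\ln(n_k+1).
\end{equation}
The arithmetic--geometric mean inequality gives $\Lambda_k\le d\ln(1+n_k/d)$, and $d$ may be replaced by the dimension of the span of $\{\bu[t]:t\in I_k\}$. Also, $J\le S$ and $\ln(T+1)\le S\le K\ln(1+T/K)$.

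\subsubsection{Minimax Regret}
A \emph{scene} is a sequence of $T$ snapshots of norm at most $X$, together with an Oracle that has at most $K$ segments and satisfies $|e[t]|\le\sigma$ for all $t$. The minimax regret $\Reg^*$ is the infimum, over all strictly causal distortionless beamformers, of the supremum of the expected regret over scenes. These beamformers may randomize, may know $K$ and $\sigma$, and need not respect the norm limit $W$.

\subsection{Regret Bound Derivation}

\textbf{Theorem 1 (Residual-Level Regret Bound).}
\textit{Let $T\ge2$ and $0<\epsilon\le1/8$. For every snapshot sequence with $\|\bx[t]\|\le X$, every Oracle, and every choice of levels $\sigma_k\ge0$, the GSB satisfies}
\begin{equation}
\Reg\le(1+3\epsilon)\sum_{k=1}^K\sigma_k^2\Lambda_k+2\sigma WX\,(J+12\epsilon S)+\frac{11K\Lm}{\epsilon^2}+\epsilon^2E_{out}.
\label{eq:main}
\end{equation}
\textit{In particular, if $|e[t]|\le\sigma$ for all $t$, then $\Reg$ is at most \eqref{eq:headline}.}

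\textbf{Proof.}
Work in units with $WX=1$, so that \eqref{eq:norm} applies. The first four steps concern one branch with gate $\tau$. For a filter $j$ and a vector $\bb\in\mathcal A$, define the potential
\begin{equation}
\Phi=\Theta\ln\frac1{\omega_j}+\|\bb-\bmu_j\|_{\bA_j}^2+\lambda\|\bb-\bc\|^2 .
\end{equation}
A prime marks the value of a quantity after the operation under discussion. During an update, $z$ is the branch output, $e=y[t]+\bb^\top\bu$ is the output of $\bb$, and $\Delta=z-e=(\bc-\bb)^\top\bu$. Thus
\begin{equation}
z^2-e^2=2z\Delta-\Delta^2 .
\label{eq:inst}
\end{equation}

\subsubsection{Fusion}
Write $V_j$ and $Z$ for their values at the selected multiplier $\bmm$. Since $\bmu_j'$ minimizes the quadratic in \eqref{eq:V} over a convex set that contains $\bb$,
\begin{equation}
\|\bb-\bmu_j'\|_{\bA_j}^2\le\|\bb-\bmu_j\|_{\bA_j}^2+\bmm^\top\bb-V_j .
\label{eq:f1}
\end{equation}
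For every filter $l$, the definitions give $-\Theta\ln Z=V_l+\Theta\ln(\omega_l'/\omega_l)$ and $V_l\ge\bmm^\top\bmu_l'$. Average over $l$ with the weights $\omega_l'$. Relative entropy is nonnegative, so $-\Theta\ln Z\ge\bmm^\top\bc'$. Therefore
\begin{equation}
\Theta\ln\frac1{\omega_j'}=\Theta\ln\frac1{\omega_j}+V_j+\Theta\ln Z\le\Theta\ln\frac1{\omega_j}+V_j-\bmm^\top\bc' .
\label{eq:f2}
\end{equation}
Expanding $\|\bb-\bc\|^2$ around $\bc'$ yields
\begin{equation}
\lambda\|\bb-\bc'\|^2\le\lambda\|\bb-\bc\|^2-2\lambda(\bc'-\bc)^\top(\bb-\bc').
\label{eq:f3}
\end{equation}
Adding \eqref{eq:f1}--\eqref{eq:f3}, and using \eqref{eq:gradH} with $\|\bb-\bc'\|\le2$, gives
\begin{equation}
\Phi'-\Phi\le-2\lambda\,\nabla H(\bmm)^\top(\bb-\bc')\le\frac1T .
\label{eq:fusion}
\end{equation}
This holds for all $j$ and $\bb$ simultaneously. After fusion, every center lies in $\mathcal A$ and $\bc=\sum_j\omega_j\bmu_j$.

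\subsubsection{Large Outputs}
Suppose $|z|>\tau$. Only the anchor moves. Projection onto $\mathcal A$ cannot increase its distance to $\bb$, so $\Phi-\Phi'\ge2z\Delta-z^2/\lambda$. By \eqref{eq:inst},
\begin{equation}
z^2-e^2\le\Phi-\Phi'+\Big(\frac{\epsilon^2z^2}2-\Delta^2\Big).
\label{eq:large}
\end{equation}
If $|e|\le(1-\epsilon)\tau$, then $|\Delta|\ge\epsilon|z|$ and the bracket is nonpositive. In every case $z^2\le2e^2+2\Delta^2$, so the bracket is at most $\epsilon^2e^2$.

\subsubsection{Small Outputs}
Suppose $|z|\le\tau$, and put $\kappa=1-2\epsilon$. The first claim is that the mixture weights remain positive, sum to one, and satisfy
\begin{equation}
\Theta\ln\frac{\omega_j'}{\omega_j}\ge2z\Delta_j-\kappa\Delta_j^2 .
\label{eq:prod}
\end{equation}
The sum is preserved because $\sum_j\omega_j\Delta_j=0$. The remaining assertions are immediate for $z=0$, so assume $z\ne0$. Here $\Delta_j=z-z_j$, where $z_j=y[t]+\bmu_j^\top\bu\in[-1,1]$. Since $|z|\le\tau\le1$, it follows that $\Theta\ge2z^2/\kappa$ and
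\begin{equation}
\Theta+2z\Delta_j\ge2|z|\Big(\frac1\kappa-1\Big)+2z^2\ge\frac{2z^2}\kappa>0 .
\end{equation}
This proves positivity. For $x>-1$,
\begin{equation}
x-\ln(1+x)=\int_0^x\frac{s}{1+s}\,ds\le\frac{x^2}{2\min(1,1+x)} .
\end{equation}
Taking $x=2z\Delta_j/\Theta$ gives
\begin{equation}
\Theta\ln(1+x)\ge2z\Delta_j-\frac{2z^2\Delta_j^2}{\min(\Theta,\Theta+2z\Delta_j)}\ge2z\Delta_j-\kappa\Delta_j^2,
\end{equation}
which is \eqref{eq:prod}.

Next consider the RLS update. Let $\phi=z-\beta\Delta_j$ and $h=\bu^\top(\bA_j')^{-1}\bu$. Using $\bu^\top(\bb-\bmu_j)=\Delta_j-\Delta$, direct expansion gives
\begin{equation}
\begin{split}
\|\bb-\bmu_j\|_{\bA_j}^2-\|\bb-\bmu_j'\|_{\bA_j'}^2&=-\beta(\Delta_j-\Delta)^2-2\phi(\Delta_j-\Delta)-\phi^2h\\
&=2z(\Delta-\Delta_j)+\beta(\Delta_j^2-\Delta^2)-\phi^2h .
\end{split}
\end{equation}
The anchor is unchanged. Adding \eqref{eq:prod} and applying \eqref{eq:inst} therefore yields
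\begin{equation}
\Phi-\Phi'\ge z^2-e^2+\epsilon\Delta^2+\epsilon\Delta_j^2-\phi^2h .
\end{equation}
Now $\phi=e+\Delta-\beta\Delta_j$. Convexity of the square, with weights $1-\epsilon$, $\epsilon/2$, and $\epsilon/2$, shows that
\begin{equation}
\phi^2\le\frac{e^2}{1-\epsilon}+\frac2\epsilon\big(\Delta^2+\Delta_j^2\big).
\end{equation}
Since $h\le1/\lambda=\epsilon^2/2$, the terms in $\Delta^2$ and $\Delta_j^2$ are absorbed. Thus
\begin{equation}
z^2-e^2\le\Phi-\Phi'+\frac{e^2h}{1-\epsilon}.
\label{eq:small}
\end{equation}
The last term never exceeds $\epsilon^2e^2$. Moreover, the matrix determinant lemma gives
\begin{equation}
\beta h=1-\frac{\det\bA_j}{\det\bA_j'}\le\ln\frac{\det\bA_j'}{\det\bA_j}.
\label{eq:logdet}
\end{equation}

\subsubsection{Cost Analysis along the Oracle Partition}
Call the gate \emph{adequate} if $\sigma\le(1-\epsilon)\tau$ or $\tau=1$. In the second case no output is large. Assume the gate is adequate. On segment $I_k$, let $\bb\in\mathcal A$ represent $\bw_k$, and let $j$ be the first time index of $I_k$. Let $P_k$ be the weight of filter $j$ at its creation. Let $Q_k$ be its weight after the last update in $I_k$, before the transition that follows.

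\textbf{1. Transient cost.} At creation, $\bmu_j=\mathbf 0$, $\bA_j=\lambda\bI$, and $\bc\in\mathcal A$. Hence $\Phi\le\Theta\ln(1/P_k)+5\lambda$. After the last update, $\Phi\ge\Theta\ln(1/Q_k)$. By \eqref{eq:fusion}, the fusions in between raise $\Phi$ by at most $n_k/T$.

\textbf{2. Parameter cost.} Consider the remainder terms in \eqref{eq:large} and \eqref{eq:small}. A time with $|e[t]|>\sigma_k$ contributes at most $\epsilon^2e[t]^2$. Any other time contributes at most zero if the output is large, and at most $\sigma_k^2\beta h/(1-\epsilon)^2$ if it is small. By \eqref{eq:logdet} and $\beta/\lambda\le1$, the values of $\beta h$ on $I_k$ sum to at most $\Lambda_k$.

\textbf{3. Structural cost.} The transitions inside $I_k$ multiply $\omega_j$ by $\prod_{i=1}^{n_k-1}(i/(i+1))^\epsilon=n_k^{-\epsilon}$, which raises $\Phi$ by $\epsilon\Theta\ln n_k$. For $k<K$, the transition that closes $I_k$ gives
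\begin{equation}
P_{k+1}\ge Q_k\Big[1-\Big(1-\frac1{n_k+1}\Big)^\epsilon\Big]\ge\frac{\epsilon Q_k}{n_k+1}.
\end{equation}
Since $P_1=1$ and $Q_K\le1$, it follows that $\sum_k\ln(Q_k/P_k)\le J+K\ln(1/\epsilon)$.

Sum \eqref{eq:large} and \eqref{eq:small} over time and telescope $\Phi$ within each segment. The regret $\Reg_\tau$ of the branch then obeys
\begin{equation}
\Reg_\tau\le\frac{\sum_k\sigma_k^2\Lambda_k}{(1-\epsilon)^2}+\epsilon^2E_{out}+\Theta\Big(J+\epsilon S+K\ln\frac1\epsilon\Big)+5\lambda K+1 .
\label{eq:branch}
\end{equation}

\subsubsection{Synthesis}
Let $\tau=\tau_i$ be the smallest adequate gate in the grid. One exists because $\tau_0=1$. If $i<N$, then $\tau_{i+1}$ is not adequate, so $\tau\le\sigma/(1-\epsilon)^2$.

The function $\exp(-z^2/2)$ is concave on $[-1,1]$. The blended output in \eqref{eq:blend} therefore satisfies $\exp(-z[t]^2/2)\ge\sum_lq_l[t]\exp(-z_l[t]^2/2)$. The product of the right sides over $t$ telescopes, which gives
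\begin{equation}
\Reg\le\Reg_\tau+2\ln(1/q_i[1]).
\end{equation}
Here $q_i[1]\ge\epsilon\tau_N/\tau$ and $\tau_N>(1-\epsilon)/\ln(T+1)\ge(1-\epsilon)/S$. The inequality $\ln x\le x-1$ then yields
\begin{equation}
2\ln\frac1{q_i[1]}\le2\ln\frac{\epsilon\tau S}{1-\epsilon}+4\ln\frac1\epsilon\le\epsilon\Theta S-2+4\ln\frac1\epsilon .
\end{equation}
Combine this with \eqref{eq:branch}, using $\Theta\le8/3$ and $(1-\epsilon)^{-2}\le1+3\epsilon$:
\begin{equation}
\Reg\le(1+3\epsilon)\sum_k\sigma_k^2\Lambda_k+\epsilon^2E_{out}+\Theta(J+2\epsilon S)+K\Big(\frac{10}{\epsilon^2}+\frac{20}3\ln\frac1\epsilon\Big).
\end{equation}
If $i<N$, then $\Theta\le2\sigma/(1-4\epsilon)\le2\sigma(1+8\epsilon)$, so $\Theta(J+2\epsilon S)\le2\sigma(J+12\epsilon S)$. If $i=N$, then $\tau S\le K$, so $\Theta(J+2\epsilon S)\le10K/3$. Finally, $\frac{20}3\ln(1/\epsilon)+\frac{10}3\le\epsilon^{-2}$ for $\epsilon\le1/8$. Restoring the units proves \eqref{eq:main}, and Jensen's inequality gives \eqref{eq:headline}. \hfill$\square$

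\subsection{Lower Bound Derivation}

Theorem 2 shows that the transient, structural, and parameter costs in Theorem 1 are incurred by every strictly causal beamformer.

\textbf{Theorem 2 (Minimax Regret).}
\textit{Let $W\ge2$, $0\le\sigma\le X/2$, and $n=\lfloor T/K\rfloor$.}

\textit{(a) If $K\ge2$ and $n\ge\max(W^2,10^5d^3)$, then}
\begin{equation}
\frac1{63}\le\frac{\Reg^*}{K\big(\Lm+\sigma WX\ln n+\sigma^2d\ln n\big)}\le704 .
\label{eq:rate}
\end{equation}

\textit{(b) Fix $d\ge2$, $W$, $X$, and $\sigma>0$. As $n\to\infty$, uniformly in $K\ge1$,}
\begin{equation}
Kd\sigma^2+2(K-1)\sigma W(X-\sigma)-K\,o(1)\ \le\ \frac{\Reg^*}{\ln n}\ \le\ Kd\sigma^2+2(K-1)\sigma WX+K\,o(1).
\label{eq:sharp}
\end{equation}

\textbf{Proof.}
For the upper bounds, split segments if necessary so that there are exactly $K$. Then $S\le K\ln(n+2)$, $J\le(K-1)\ln(2n+3)$, and $\sum_k\Lambda_k\le dS$. Theorem 1 with $\epsilon=1/8$ gives the upper bound in (a). Letting $n\to\infty$ and then $\epsilon\to0$ gives the one in (b).

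For the lower bounds, it suffices to construct a random scene, independent of the beamformer, with large expected regret. The scenes are assembled from three kinds of blocks. Unused times carry zero snapshots, which add no regret. Write $r=\sqrt{W^2-1}\ge\sqrt3\,W/2$ and $U=X-\sigma\ge X/2$. The second and third blocks are needed only when $\sigma>0$.

\subsubsection{Transient Block}
Fix a unit vector $\bv\perp\bnu$ and let $q=W^{-2}$. Draw snapshots independently, equal to $(X/\sqrt2)\bv$ with probability $q$ and to $(X/\sqrt2)(\bnu-\bv/r)$ otherwise. Both have norm at most $X$. Stop once the first kind has appeared, or after $n$ draws. The Oracle uses $\bnu+r\bv$ on the second kind and $\bnu$ on the first. It needs at most two segments, and its output is zero.

Let $\alpha=\bw[t]^\top\bv$. Since $1-q=qr^2$, the conditional expected power of the beamformer at each draw is
\begin{equation}
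\frac{qX^2}2\big[\alpha^2+(r-\alpha)^2\big]\ge\frac{qX^2r^2}4 .
\end{equation}
The expected number of draws is $(1-(1-q)^n)/q$. For $n\ge W^2$, the expected regret on the block is therefore at least
\begin{equation}
\frac{X^2r^2}4\big(1-e^{-1}\big)\ge\frac{\Lm}9 .
\label{eq:lbT}
\end{equation}

\subsubsection{Detection Block}
This block contains a constant target and a zero-mean interferer that is usually faint and occasionally loud. Fix a distortionless $\bw$, a unit vector $\bv\perp\bw$, numbers $\rho\in(0,1]$ and $\gamma\in(0,1)$, and a length $M$. Let $\ell=\lceil\gamma\rho^{-1}\ln n\rceil$. Draw independent snapshots
\begin{equation}
\bx=\sigma\bnu+\xi\bv,\qquad\xi=\begin{cases}U&\text{with probability }\rho/(1+\rho),\\-\rho U&\text{with probability }1/(1+\rho).\end{cases}
\end{equation}
Each has norm at most $\sigma+U=X$. Stop after a run of $\ell$ consecutive values $-\rho U$, or after $M$ draws.

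Since $\mathbb E[\xi]=0$, every strictly causal distortionless beamformer has conditional expected power at least $\sigma^2$ at each draw. The output of $\bw$ is exactly $\sigma$. The expected regret against $\bw$ is thus nonnegative.

The Oracle improves on $\bw$ by switching, at the start of the final run, to a distortionless vector $\bw'$. The vector $\bw'$ may be random, provided that $G\le\bw'^\top\bv\le\sigma/(\rho U)$ for a fixed $G\ge0$. During the run its output lies in $[0,\sigma-G\rho U]$, so it saves at least $G\rho U(2\sigma-G\rho U)$ per snapshot.

To bound the probability of a run, consider $\lfloor M/\ell\rfloor$ disjoint windows of length $\ell$ in the unstopped sequence. Each window is a run, independently, with probability $(1+\rho)^{-\ell}\ge n^{-\gamma}/2$. The expected regret on the block is therefore at least
\begin{equation}
\Big[1-\exp\Big(-\frac{\lfloor M/\ell\rfloor}{2n^\gamma}\Big)\Big]\,\gamma\,GU\,(2\sigma-G\rho U)\ln n .
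\label{eq:lbD}
\end{equation}

\subsubsection{Learning Block}
This block adapts the usual Bayesian lower bound for sequential regression \cite{vovk,gaillard}. Fix a distortionless $\bar\bw$, an orthonormal basis $\bv_1,\dots,\bv_d$ of $\bar\bw^\perp$, a number $\eta\in(0,1)$, and a count $M$. Let $s=\sigma/(1+\eta)$. Draw $\theta_1,\dots,\theta_d$ independently from the density $\eta^{-1}\cos^2(\pi\theta/(2\eta))$ on $[-\eta,\eta]$. For each $i$, present $M$ snapshots $s\xi\bnu+U\bv_i$, where the signs $\xi\in\{-1,1\}$ are conditionally independent with mean $\theta_i$. These snapshots have norm at most $X$.

The Oracle uses
\begin{equation}
\bw^\circ=\bar\bw+\bg-(\bnu^\top\bg)\bar\bw,\qquad\bg=-\frac sU\sum_{i=1}^d\theta_i\bv_i .
\end{equation}
This vector is distortionless. Its output is $s(\xi-\theta_i)$, which has magnitude at most $\sigma$. Since $s\le U$,
\begin{equation}
\|\bw^\circ-\bar\bw\|\le(1+\|\bar\bw\|)\,\eta\sqrt d .
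\label{eq:close}
\end{equation}

The output of the beamformer is $s(\xi-\hat\theta)$, where $\hat\theta=-U\bw[t]^\top\bv_i/s$ depends only on the past. Its expected excess power is $s^2\,\mathbb E(\hat\theta-\theta_i)^2$.

The van Trees inequality \cite{gill} bounds this error. Suppose a prior on an interval has an absolutely continuous density that vanishes at the endpoints and has Fisher information $\mathcal I_0$. Then any estimator based on $j$ conditionally independent observations from a smooth family with Fisher information $\mathcal I(\theta)$ has mean squared error at least $1/(j\,\mathbb E\,\mathcal I(\theta)+\mathcal I_0)$.

Here $\mathcal I_0=\pi^2/\eta^2$ and $\mathcal I(\theta)=1/(1-\theta^2)\le1/(1-\eta^2)$. All other past data are independent of $\theta_i$ and its signs, so they may be conditioned on. After $j$ signs, the error is thus at least $(1-\eta^2)/(j+\pi^2/\eta^2)$. Summing over $j=0,\dots,M-1$ and over $i$ bounds the expected regret on the block from below by
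\begin{equation}
\frac{1-\eta}{1+\eta}\,\sigma^2d\,\ln\Big(1+\frac{M\eta^2}{\pi^2}\Big).
\label{eq:lbL}
\end{equation}

\subsubsection{Synthesis for Part (a)}
Concatenating $\lfloor K/2\rfloor\ge K/3$ independent transient blocks gives $\Reg^*\ge K\Lm/27$, by \eqref{eq:lbT}.

The next claim is that $\Reg^*\ge K\sigma WX\ln n/27$. Set $\rho=\sigma/(rU)\le1$. If $\rho<1/\ln n$, then $\sigma\ln n\le WX$, and the claim follows from the previous bound. Otherwise use $\lfloor K/2\rfloor$ independent detection blocks with $\bw=\bnu$, $\bw'=\bnu+r\bv$, $G=r$, $\gamma=1/2$, and $M=n$. For $n\ge10^5$, the run length satisfies $\ell\le1+\frac12\ln^2n\le\sqrt n/3$, so $\lfloor n/\ell\rfloor\ge2\sqrt n$. By \eqref{eq:lbD}, each block contributes at least $\frac12(1-e^{-1})\,rU\sigma\ln n\ge\sigma WX\ln n/9$. This proves the claim.

Finally, use $K$ independent learning blocks with $\bar\bw=\bnu$, $\eta=1/(2\sqrt d)$, and $M=\lfloor n/d\rfloor$. By \eqref{eq:close}, $\|\bw^\circ\|\le2\le W$. Since $M\eta^2/\pi^2\ge n/(80d^2)\ge n^{1/3}$, the bound \eqref{eq:lbL} gives $\Reg^*\ge K\sigma^2d\ln n/9$.

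The denominator in \eqref{eq:rate} is therefore at most $(27+27+9)\Reg^*$.

\subsubsection{Synthesis for Part (b)}
To make the costs add, every segment must contain a learning block and every change must occur in a detection block. Fix $W'\in(\sqrt2,W)$, $G\in(0,W')$, $\gamma\in(0,1)$, and $\rho\in(0,\sigma/(WU)]$. With $\bB_1$ and $\bB_2$ the first two columns of $\bB$, define
\begin{equation}
\bar\bw_k=\bnu+\sqrt{W'^2/2-1}\;\bB_1+(-1)^k\frac{W'}{\sqrt2}\,\bB_2 .
\end{equation}
These vectors are distortionless, have norm $W'$, and satisfy $\bar\bw_k^\top\bar\bw_{k+1}=0$.

For $k=1,\dots,K$, present an independent learning block with $\bar\bw=\bar\bw_k$ and $M=\lfloor n/(2d)\rfloor$. Call its Oracle vector $\bw_k$. If $k<K$, follow it by a detection block of length $\lfloor n/2\rfloor$ with $\bw=\bw_k$ and $\bw'=\bw_{k+1}$. In that block, take $\bv$ to be the normalized projection of $\bar\bw_{k+1}$ onto $\bw_k^\perp$. If no run occurs, the Oracle switches at the end of the block. The scene has $K$ segments and fits into $Kn\le T$ snapshots. The snapshots of a detection block do not depend on the parameters of the next learning block, so \eqref{eq:lbL} remains valid.

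As $\eta\to0$, the bound \eqref{eq:close} shows that $\bw_k\to\bar\bw_k$, uniformly over $k$ and over realizations. Hence $\bv\to\bar\bw_{k+1}/W'$ and $\bw_{k+1}^\top\bv\to W'$. For all sufficiently small $\eta$, it follows that $\bw_k\in\mathcal W$ and $G\le\bw_{k+1}^\top\bv\le W\le\sigma/(\rho U)$. Thus \eqref{eq:lbD} applies. Its first factor tends to one because $\ell=O(\ln n)$ and $\gamma<1$. Adding the contributions of all blocks gives
\begin{equation}
\frac{\Reg^*}{\ln n}\ge K\,\frac{1-\eta}{1+\eta}\,\sigma^2d+(K-1)\,\gamma GU(2\sigma-G\rho U)-K\,o(1).
\end{equation}
The parameters were chosen independently of $K$. Letting $\eta,\rho\to0$, $\gamma\to1$, and $G,W'\to W$ proves the lower bound in \eqref{eq:sharp}. \hfill$\square$

\subsection{Comparison with Earlier Bounds}
\label{sec:consequences}

Theorem 1 contains both established families of guarantees. The choice $\sigma_k=WX$ with $\epsilon=1/8$ gives $\Reg=O(\Lm d\sum_k\ln(n_k+1))$, which recovers the order of the mixture bounds. The choice $\sigma_k=0$ gives $L_{Alg}\le(1+\epsilon^2)\sum_te[t]^2+11K\Lm/\epsilon^2$, which has the form of the LMS bounds. For $0<\sigma\ll WX$ and long segments, \eqref{eq:main} is smaller than either.

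Theorem 2 settles the status of \eqref{eq:source}. Fix $K\ge2$ and suppose that $C$, $\tau_{\min}$, $\Lm$, and $\Gamma$ do not grow with $T$. Then \eqref{eq:source} would bound the coefficient of $\ln T$ in the regret by $Kp/2$, or by a constant multiple of $Kp\sigma^2$ if its logarithm is read in units of residual power. By \eqref{eq:rate}, this coefficient is at least $K\sigma WX/63$ for every strictly causal distortionless beamformer, which is larger once $X$ is large. Removing the norm limit from the Oracle only increases the regret. Indeed, taking $W^2=n$ in \eqref{eq:rate} gives a regret of at least $KnX^2/63$, which is linear in $T$.

The detection block explains why the bound of \cite{gafni} for mean tracking does not carry over. A long run of faint interference rewards a weight vector with gain about $W$ toward the interferer. If the interferer then turns loud, adopting a small fraction $\alpha$ of that vector costs about $2\alpha\sigma WX$. Chance runs can offer a reward of nearly $2\sigma WX\ln n$, so a causal beamformer must forgo that much before it can treat a run as a real change.

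\section{Conclusion}

This paper characterizes the regret of strictly causal beamforming against a piecewise-constant Capon beamformer in terms of both the input level and the residual level. Each segment costs a transient of order $\Lm$ and a learning term $\sigma^2d\ln n$. Each change point costs a further $2\sigma\sqrt{\Lm}\ln n$. The Gated Segmented Beamformer attains these terms without knowing the partition or the residual level. The upper and lower coefficients of $\ln n$ agree within a factor $1-\sigma/X$, which tends to one as the interference grows.

The results are theoretical and concern real-valued snapshots. The numerical constant in the transient term has not been optimized, so the gain over earlier bounds appears only for long segments. The filter bank grows linearly with time, and its practical performance has not been tested. It also remains open whether the change-point term can use the residual levels of the two adjacent segments in place of the largest level in the record.

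\end{document}
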